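# Steering the Cube: Sharp Landing Exponents for Bounded-Width Flight

Claude

*Autonomous unpublished manuscript*

## Abstract

Cube sampling balances a set of variables exactly during flight, so all error on those variables arises in landing. We determine how far steering can reduce this error when each step moves at most $L$ units. Consider $N$ independent contributions with regular densities in a fixed dimension $d$, and inclusion probabilities bounded away from zero and one. For every fixed $L\ge d+2$, the least mean absolute landing error is $N^{-2\lfloor L/2\rfloor/d+o(1)}$. In particular, the minimal moves of fast Cube can reach error $o(1/N)$ in every fixed dimension, whereas the classical guarantee is $O(1)$. A polynomial-time policy attains the exponent by holding nearly balanced blocks in reserve and repeating a randomized correction until it succeeds. Conversely, a flight with $L$-unit steps misses any sufficiently distant code of minimum distance $D>L$ with probability at least $(1-L/D)^2$. When sample size is the only hard constraint, the optimal complete-path mean squared error is $N^{-4\lfloor L/2\rfloor/d+o(1)}$. For $L\ge d+3$, every myopic policy exceeds this value by a polynomial factor, whatever its tie rule.

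## 1 Introduction

The Cube method rounds a vector of inclusion probabilities along a martingale that preserves chosen totals. When no such step remains, landing rounds the last few units and gives up exact balance (Deville & Tillé, 2004). Anonymous (2027) treats this process as a control problem and shows, on six units, that the best move depends on later branches and on landing. That work uses three-unit circuits in its exact constructions and four-unit buffers in its implementation. It leaves open how these restricted classes compare with unrestricted designs.

We ask how accurately a flight can be steered if each step moves at most $L$ units. We take the contributions to be the balancing variables themselves. Every balanced step then has zero immediate variance, and only the complete path distinguishes policies. The answer is governed by the *exchange gap*: the smallest change in the estimated total obtainable by swapping at most $\lfloor L/2\rfloor$ units for equally many others.

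Our first contribution is a policy that reaches this scale, up to a subpolynomial factor, on random contributions. It keeps the sample size and unequal inclusion probabilities exact. The second is a lower bound by the exchange gap for every population and every adaptive policy. Together they give sharp exponents. For one scalar variable, the optimal mean absolute landing error is $N^{-2+o(1)}$ with triples and $N^{-4+o(1)}$ with four-unit moves. A fifth unit leaves the exponent unchanged.

The third contribution is the optimal squared-error exponent when flight may trade exact balance for accuracy. With scalar contributions and four-unit moves, every myopic policy loses a factor of at least $N^{2-o(1)}$ on typical inputs. An optimal policy must therefore pay flight variance while free moves are still available.

## 2 Related Work

The classical landing bound counts the units left after flight. For bounded contributions it gives error $O(1)$ on the scale of totals (Deville & Tillé, 2004). Davezies et al. (2024) study the dependence of Cube imbalance on the number of covariates. Fast Cube moves $d+2$ units at a time under our $d+1$ constraints (Chauvet & Tillé, 2006). Leuenberger et al. (2022) reduce landing error by reordering the units, and Hasler et al. (2026) improve on Cube numerically by a genetic search over designs. We know of no earlier optimal rate for steered flight, and no lower bound on this rate covering all adaptive policies.

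For probabilities $1/2$, balancing is a partition problem. Greedy pair switching reaches $N^{-2/d}$ on the scale of totals (Krieger et al., 2019). Differencing reaches superpolynomial accuracy, and optimal partitions are exponentially accurate (Karmarkar & Karp, 1982; Karmarkar et al., 1986; Turner et al., 2020). Choosing one side of an equal-size partition at random is a single Cube move on all $N$ units. Our results identify how much accuracy survives with bounded moves.

**Tools and scope of the contribution.** Certifying martingale reachability by directionally convex functions goes back to Aumann & Hart (1986), whose examples also reach a set by repeated partial absorption. Theorem 2 is a quantitative relative of the locality of directionally convex hulls (Matoušek, 2001). Separation of good partitions is a known obstruction to other algorithm classes (Gamarnik & Kızıldağ, 2023). Lemma 7 is a routine second-moment form of random subset-sum approximation (Karmarkar et al., 1986; Lueker, 1998). We claim the code-avoidance inequality, the steering policy and the resulting exponents.

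## 3 Bounded-Width Cube Control

Let $p\in[0,1]^N$ have integer sum $m$, and let $Z_1,\dots,Z_N\in\mathbb R^d$. Matrix contributions are covered by choosing a Frobenius-orthonormal basis. Write $A$ for the matrix with columns $a_i=(1,Z_i)$.

A *move* at state $q$ selects a nonzero direction $u$, supported on fractional coordinates, with $\sum_i u_i=0$. Let $\alpha^+$ and $\alpha^-$ be the largest steps along $u$ and $-u$ that stay in the cube. The next state is
$$
q+\alpha^+u\quad\text{with probability }\frac{\alpha^-}{\alpha^++\alpha^-},
\qquad q-\alpha^-u\quad\text{otherwise}.
$$
The *width* of the move is $|\operatorname{supp}u|$, and the move is *balanced* if $Au=0$. Any $d+2$ fractional coordinates support a balanced move. A balanced move with minimal support is a *circuit*.

The class $\Pi_L$ contains all policies that start at $p$ and use moves of width at most $L$ until they reach a binary vector $I$. Policies know $Z$ and may be randomized and history dependent. Each satisfies $\mathbb EI=p$ and $\sum_iI_i=m$. Define
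$$
e=\sum_i(I_i-p_i)Z_i,\qquad J_1(\pi)=\mathbb E_\pi\|e\|,\qquad J(\pi)=\mathbb E_\pi\|e\|^2 .
$$
By martingale orthogonality, $J$ is the expected sum of the immediate variances $\alpha^+\alpha^-\|\sum_iu_iZ_i\|^2$ (Breidt & Chauvet, 2011). A *myopic* policy minimizes immediate variance at every step.

For $L\ge d+2$, let $\Pi_L^{\rm bal}\subseteq\Pi_L$ contain the policies that use only balanced moves while at least $d+2$ coordinates are fractional. Their remaining moves form the *landing*. Every myopic policy belongs to $\Pi_L^{\rm bal}$. For $d=1$ and distinct contributions, $\Pi_3^{\rm bal}$ is the all-triple class of Anonymous (2027), with pairwise landing and auxiliary variable $Z$.

Any fixed-size, mean-preserving landing kernel can be executed by moves. Reveal its fractional coordinates one at a time and follow the conditional mean. Each step is maximal because the revealed coordinate reaches zero or one. This standard construction (cf. Bondesson & Thorburn, 2008) also shows that $\Pi_N$ realizes every fixed-size design with marginals $p$.

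**Assumption R.** There are fixed $\delta>0$ and $\Lambda\ge1$ such that $\delta\le p_i\le1-\delta$ for all $i$. The $Z_i$ are independent. Their densities are at most $\Lambda$, vanish outside $[-\Lambda,\Lambda]^d$, and are at least $1/\Lambda$ on $[-1,1]^d$.

Any common cube can replace $[-1,1]^d$, since fixed sample size makes $e$ translation invariant. Throughout,
$$
h=\lfloor L/2\rfloor,\qquad h_0=\lfloor(d+1)/2\rfloor,\qquad \rho=N^{-2h/d}.
$$
Positive constants $c,C$ depend only on $d,L,\delta,\Lambda$ and may change between lines. Statements under Assumption R concern sufficiently large $N$.

## 4 The Success Side

**Theorem 1 (Steered flight).** Let $L\ge d+2$ and assume R.

(a) There is a policy $\pi\in\Pi_L^{\rm bal}$ such that, with any landing kernel,
$$
\mathbb E_Z J_1(\pi)\le\rho\,e^{C\sqrt{\log N}}.
$$

(b) There is a policy $\pi'\in\Pi_L$ such that
$$
\mathbb E_Z J(\pi')\le\rho^2e^{C\sqrt{\log N}}.
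$$

Both policies use polynomially many real arithmetic operations in $N$.

The construction reserves a few blocks of $2h$ units whose two halves have almost equal totals. Their probabilities are steered so that one move can later select either half with little error. Flying the other units leaves a bounded rounding residual.

The policy then opens about $\sqrt{\log N}$ blocks, finds a binary pattern on them that cancels the residual, and flies toward it. This attempt usually fails, because a martingale cannot choose its branches. However, flying the opened units again leaves only a bounded residual, so the policy can retry with new blocks. After the first success it rounds the rest of the reserve. Appendices B and C give the proof.

## 5 The Failure Side

The obstruction does not involve the contributions at all.

**Theorem 2 (Code avoidance).** Let $\mathcal C\subseteq\{0,1\}^N$ have pairwise Hamming distances at least $D>L$. If $\|p-v\|_1\ge(D-L)/2$ for all $v\in\mathcal C$, then every policy in $\Pi_L$ satisfies
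$$
\Pr(I\notin\mathcal C)\ge(1-L/D)^2 .
$$

The bound is independent of $N$ and $|\mathcal C|$. Its proof stops the flight on its first approach to a codeword and applies a quadratic that is convex along every $L$-sparse direction (Appendix A).

Well-balanced samples form such a code. Define the exchange gap
$$
\gamma_L=\min\Big\{\Big\|\sum_{i\in P}Z_i-\sum_{i\in P'}Z_i\Big\|:\ P\cap P'=\varnothing,\ 1\le|P|=|P'|\le L/2\Big\}.
$$

**Theorem 3 (Exchange-gap floor).** Let the contributions be arbitrary, let $L\ge2$, and suppose $\sum_i\min(p_i,1-p_i)\ge1$. Every $\pi\in\Pi_L$ satisfies
$$
\Pr\big(\|e\|\ge\gamma_L/2\big)\ge(L+1)^{-2}.\tag{1}
$$
If $L\ge d+2$ and $\pi\in\Pi_L^{\rm bal}$, then also
$$
J(\pi)\ge\tfrac12\gamma_{d+1}J_1(\pi)\ge\frac{\gamma_{d+1}\gamma_L}{4(L+1)^2}.\tag{2}
$$

For example, take $Z_i=i$, $p_i=1/2$ and $4\mid N$. Moves along $(1,-1,-1,1)$ on consecutive quadruples give $J=0$. Since $e$ is an integer and $\gamma_3=1$, every triple policy has $J\ge1/16$. Thus no finite factor relates the circuit optimum to the design optimum.

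**Corollary 4 (Sharp exponents).** Let $L\ge d+2$ and assume R. With probability tending to one over $Z$,
$$
\inf_{\Pi_L^{\rm bal}}J_1=N^{-2h/d+o(1)},\qquad J_L^*:=\inf_{\Pi_L}J=N^{-4h/d+o(1)} .
$$

For circuits, $L=d+2$, the exponent $2h/d$ equals $1+1/d$ in odd dimension and $1+2/d$ in even dimension.

**Corollary 5 (Polynomial cost of myopia).** Under the same conditions, with probability tending to one, every $\mu\in\Pi_L^{\rm bal}$ satisfies
$$
J(\mu)/J_L^*\ge N^{2(h-h_0)/d-o(1)} .
$$
This includes every myopic policy, even one whose ties are broken by exact lookahead. The exponent is positive unless $d$ is odd and $L=d+2$.

Exact balance postpones a small discrepancy until landing, which converts it into a rare, much larger error. Accepting that discrepancy during flight costs only its square.

## 6 Consequences for Gram Sketching

Let each unit be a batch $X_i\in\mathbb R^{\nu\times f}$ of $\nu\ge f+1$ feature rows, with $\nu$ and $f$ fixed. Take $p_i=m/N\in[\delta,1-\delta]$, and set
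$$
\Gamma=\frac1N\sum_iX_i^\top X_i,\qquad \widehat\Gamma=\frac1m\sum_iI_iX_i^\top X_i .
$$

**Corollary 6 (Batch Gram sketches).** Suppose the batches are i.i.d. with a fixed bounded, compactly supported density that is bounded below by a positive constant on some open set. Put $d=f(f+1)/2$ and let $L\ge d+2$. With probability tending to one,
$$
\inf_{\Pi_L}\mathbb E\|\widehat\Gamma-\Gamma\|_F^2=N^{-2-4h/d+o(1)} .
$$
Every myopic policy has risk at least $N^{-2-2(h+h_0)/d-o(1)}$.

Appendix A.4 checks Assumption R for these contributions. Theorem 3 needs no density, so it also applies to rank-one contributions and to the four-unit rule of Anonymous (2027).

## 7 Limitations

Within the exactly balanced class, our exponent is sharp for absolute error only. Its optimal squared error lies between $N^{-2(h+h_0)/d-o(1)}$ and $N^{-2h/d+o(1)}$, and we do not determine the exponent. We also do not know whether the factor $e^{C\sqrt{\log N}}$ is necessary.

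The upper bounds require fixed dimension, $L\ge d+2$, and free choice of the units in each move. They do not cover a first-in, first-out buffer, or rank-one contributions with more than one feature. The constants and the degree of the running time are large, and we make no claim of practical efficiency.

## 8 Conclusion

On regular random populations, the width of a Cube move fixes the attainable accuracy through the exchange gap. Repeated corrections reach that scale up to a subpolynomial factor, and no adaptive policy can beat it by more than a constant. For $L\ge d+3$, optimal squared error also requires giving up exact balance before landing.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been independently reviewed, and no claim rests on numerical computation.

## A Proofs of the Lower Bounds and Corollaries

### A.1 Code avoidance

Assume $\mathcal C$ is nonempty. For $v\in\mathcal C$, the function $\ell_v(q)=\|q-v\|_1$ is affine on the cube, with coefficients $\pm1$. Set
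$$
\Phi_v(q)=(D-L)\ell_v(q)-\ell_v(q)^2+L\|q-v\|_2^2 .
$$
Along a direction $u$, its second derivative is at least $2(L\|u\|_2^2-\|u\|_1^2)$. By Cauchy–Schwarz, this is nonnegative when $u$ has at most $L$ nonzero entries.

At a binary point at distance $j$ from $v$, we have $\Phi_v=j(D-j)$. Every codeword has $j=0$ or $j\ge D$, so
$$
\Phi_v(I)\le\tfrac14D^2\,\mathbf 1\{I\notin\mathcal C\}.\tag{3}
$$

Replace each move by a Brownian motion on its segment, stopped at the two endpoints. The exit probabilities are those of the move, so the law of $I$ is unchanged. The concatenated path $(q_t)$ is continuous, and every $\Phi_v(q_t)$ is a bounded submartingale.

Put $r=(D-L)/2$. Let $\tau$ be the first time at which the $\ell_1$ distance from $q_t$ to $\mathcal C$ equals $r$. This distance starts at or above $r$, so continuity gives $I\notin\mathcal C$ on $\{\tau=\infty\}$.

On $\{\tau<\infty\}$, choose a codeword $v$ nearest to $q_\tau$. Then $\Phi_v(q_\tau)\ge2r^2-r^2=r^2$. Optional stopping and (3) give
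$$
\Pr(I\notin\mathcal C\mid\mathcal F_\tau)\ge4r^2/D^2=(1-L/D)^2 .
$$
Averaging proves Theorem 2. ∎

### A.2 The exchange-gap floor

Let $\mathcal C$ be the set of size-$m$ samples whose error has norm less than $\gamma_L/2$. Two distinct members cannot differ by an exchange of at most $h$ units, because their errors would then differ by at least $\gamma_L$. Hence their distance is at least $D=2h+2$. We have $(D-L)/2\le1\le\sum_i\min(p_i,1-p_i)$ and $1-L/D\ge1/(L+1)$. Theorem 2 gives (1).

For a balanced policy, condition on the history at the start of landing. The error then has mean zero. Let $e,e'$ be the errors of two conditionally independent landings. The two samples have equal size and differ in at most $d+1$ coordinates. Therefore $\|e-e'\|$ is either zero or at least $\gamma_{d+1}$. Conditionally,
$$
\mathbb E\|e\|^2=\tfrac12\mathbb E\|e-e'\|^2\ge\tfrac12\gamma_{d+1}\mathbb E\|e-e'\|\ge\tfrac12\gamma_{d+1}\mathbb E\|e\|,
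$$
where the last step is Jensen's inequality. Averaging and applying (1) proves (2). ∎

### A.3 Sharp exponents and myopic regret

There are at most $CN^{2h}$ exchanges, and each exchanged total has density at most $\Lambda$. Thus $\Pr(\gamma_L\le t)\le CN^{2h}t^d$. The same argument applies to $\gamma_{d+1}$. With probability tending to one,
$$
\gamma_L\ge\rho/\log N,\qquad \gamma_{d+1}\ge N^{-2h_0/d}/\log N .
$$
Inequality (1) now gives both lower bounds in Corollary 4. Theorem 1 and Markov's inequality give the upper bounds. Dividing (2) by the upper bound on $J_L^*$ proves Corollary 5.

A balanced policy has $\|e\|\le C$, and hence $J\le CJ_1$. Together with (2), this gives the interval stated in Section 7. ∎

### A.4 Batch Gram contributions

Take $Z_i=X_i^\top X_i$, so that $\widehat\Gamma-\Gamma=e/m$. The map $X\mapsto X^\top X$ sends Lebesgue measure to a constant multiple of $\det(S)^{(\nu-f-1)/2}\,dS$ on positive definite matrices (Muirhead, 1982, Chapter 2). Since $\nu\ge f+1$, the density of $Z_i$ is bounded and compactly supported.

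The same map is a submersion at every full-rank $X$, so this density is bounded below on some cube. Assumption R holds after translation and scaling. Corollary 4 and the bounds in A.3 prove Corollary 6. ∎

## B Three Steering Lemmas

If $\|u\|_\infty=1$, then $\alpha^++\alpha^-\le1$. Consequently,
$$
\Pr(\text{forward branch})\ge\alpha^-.\tag{4}
$$

We allow a random vector $U$ to be undefined on part of the probability space. We say that $U$ *covers* a cube $Q$ at rate $\omega$ if $\Pr(U\in E)\ge\omega|E|/|Q|$ for every Borel set $E\subseteq Q$.

### B.1 Hitting a prescribed sum

**Lemma 7.** Let $U_{jl}$, for $j\le k$ and $l\le n$, be independent. Suppose $U_{jl}$ covers $z_j+[-w,w]^d$ at rate $\omega$. Let $0<\eta\le w/4$ and $\omega n\ge(w/\eta)^{d/k}$. If $\|t-\sum_jz_j\|_\infty\le kw/2$, then with probability at least $32^{-kd}$ some selection $l_1,\dots,l_k$ satisfies
$$
\Big\|\sum_jU_{jl_j}-t\Big\|_\infty\le\eta .
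$$

*Proof.* Translate and rescale so that $z_j=0$ and $w=1$. By independent thinning, we may assume that each variable is defined with probability $\omega$ and is then uniform. Let $X$ count the successful selections, and put $\lambda=(\omega n)^k\eta^d\ge1$.

A sum of $k$ uniforms on $[-1,1]$ has density at least $8^{-k}$ at every $t'$ with $|t'|\le3k/4$. To see this, write the summands as $t'/k+V_j$. Choose each of $V_1,\dots,V_{k-1}$ in $[0,1/4]$ or $[-1/4,0]$, with sign opposite to the running sum. That sum stays in $[-1/4,1/4]$, so $V_k=-\sum_{j<k}V_j$ is admissible. These choices have volume $4^{1-k}$, and the joint density is $2^{-k}$. Since $k/2+\eta\le3k/4$, it follows that $\mathbb EX\ge8^{-kd}\lambda$.

Condition on the values in one selection. Another selection that differs in $r\ge1$ places succeeds with probability at most $\omega^r\eta^d$. As $\omega n\ge1$,
$$
\mathbb EX^2\le\big(1+(1+\omega n)^k\eta^d\big)\mathbb EX\le2^{k+1}\lambda\,\mathbb EX .
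$$
Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge8^{-kd}2^{-k-1}\ge32^{-kd}$. ∎

### B.2 Setting one coordinate

From now on, assume R and fix
$$
B=8h+2d+4,\qquad \eta=N^{-B}.
$$

**Lemma 8.** Suppose unit $i$ is untouched, and condition on a value $Z_i\in[-1,1]^d$. Let $\theta_i\in[2\eta,1-2\eta]$ satisfy $|\theta_i-p_i|\ge\delta/2$. Using $O(\sqrt N)$ fresh helper units, circuit moves bring $q_i$ within $\eta$ of $\theta_i$ with probability at least $c$. The probability is over the helpers' contributions and the branch coins.

*Proof.* Take $d+1$ helpers and label them $0,\dots,d$. With probability at least $c$, the simplex with vertices $Z_i,Z_1,\dots,Z_d$ lies in $[-1,1]^d$ and has volume at least $c$. Given such a simplex, the law of $Z_0$ dominates $c$ times the uniform law on it.

Write the barycentric coordinates of $Z_0$ as $(\lambda,(1-\lambda)\nu_1,\dots,(1-\lambda)\nu_d)$. Under the uniform law, $\lambda$ has density $d(1-\lambda)^{d-1}$ and is independent of $\nu$. The vector
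$$
u_i=\lambda,\qquad u_j=(1-\lambda)\nu_j\ \ (1\le j\le d),\qquad u_0=-1
$$
is a circuit with $\|u\|_\infty=1$. Orient it so that $q_i$ moves toward $\theta_i$.

Let $b_j\in[\delta,1]$ be the distance that helper $j$ can travel in this orientation. When the first helper reaches the boundary, unit $i$ has moved by
$$
\xi=\min\Big\{\lambda b_0,\ \frac{\lambda}{1-\lambda}b_*\Big\},\qquad b_*=\min_{1\le j\le d}\frac{b_j}{\nu_j}\in[\delta,d].
$$
For fixed $\nu$, this is an increasing $4d$-Lipschitz function of $\lambda\in[0,1/2]$. It starts at zero and ends at or above $\delta/2$. Therefore $\xi$ covers $[0,\delta/2]$ at a constant rate.

Put $t=|\theta_i-p_i|$ and $k_0=\lceil\max(4/\delta,\,2B+1)\rceil$. Form $k_0$ rows, each containing $\lfloor\sqrt N\rfloor$ disjoint helper sets. Their displacements are independent and cover $[0,2t/k_0]$ at a constant rate. Since $B/k_0<1/2$, Lemma 7 applies in dimension one. With probability at least $32^{-k_0}$, one can choose a displacement from each row so that their sum is within $\eta$ of $t$.

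Execute these $k_0$ moves. Along the forward branches, unit $i$ travels at most $t+\eta$ and stays fractional. Each move is therefore stopped by a helper and has the displacement computed above. Every moving coordinate has backward room at least $\delta$. By (4), all branches are forward with probability at least $\delta^{k_0}$. ∎

### B.3 Flying toward an almost balanced vertex

Almost surely, every $d+1$ columns of $A$ are independent. Define
$$
\kappa=\max_{|S|=d+1}\|A_S^{-1}\|_{\infty\to1}.
$$
Each row of $A_S^{-1}$ represents the affine function that equals one at some $Z_j$ and vanishes on the hyperplane $H$ through the other $d$ points. Its norm is at most $C/\operatorname{dist}(Z_j,H)$. Assumption R gives $\Pr(\operatorname{dist}(Z_j,H)\le t)\le Ct$. A union bound yields
$$
\Pr(\kappa>\eta^{-1/2})\le CN^{d+1}\eta^{1/2}=CN^{-4h-1}.\tag{5}
$$

**Lemma 9.** Let $S$ be a set of fractional coordinates of $q$. Let $y\in\{0,1\}^S$ satisfy $|y_i-q_i|\le1-\zeta$ for all $i\in S$, and put $\beta=A_S(y-q_S)$. With probability at least $\zeta^{|S|}$, circuit moves inside $S$ reach a state $q'$ with
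$$
\|q'_S-y\|_1\le\kappa\|\beta\|_\infty .
$$

*Proof.* Put $\sigma_i=2y_i-1$. Consider the cone of vectors $x\ge0$, supported on the currently fractional coordinates of $S$, with $\sum_i\sigma_ix_ia_i=0$. While this cone is nonzero, choose an extreme ray and move along $u_i=\sigma_ix_i$. An extreme ray has at most $d+2$ nonzero entries, so this move is a circuit.

On the forward branch, every moving coordinate approaches its target, and each coordinate that becomes integral equals its target. The backward room remains at least $\zeta$. There are at most $|S|$ moves, so by (4) all are forward with probability at least $\zeta^{|S|}$.

When the cone is zero, the polyhedron $\{x\ge0:\sum_i\sigma_ix_ia_i=\beta\}$ on the remaining coordinates is bounded. Each of its vertices is supported on at most $d+1$ columns and has $\ell_1$ norm at most $\kappa\|\beta\|_\infty$. Balanced moves preserve $\beta$, so the polyhedron contains the vector $(|y_i-q'_i|)_i$. Convexity completes the proof. ∎

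## C Proof of Theorem 1

### C.1 Preparing the reserve

Let $M=e^{O(\sqrt{\log N})}$ be the integer specified in C.2. The constants in this subsection do not depend on it.

Without inspecting $Z$, form $M$ disjoint groups of units. Each group contains $2h$ lists of $n_1=\lfloor N/(4hM)\rfloor$ units, two *spare* units, and $O(\sqrt N)$ helpers. Define $g$ by
$$
\Lambda(2g)^dn_1^{2h}=\tfrac12 .
$$
Then
$$
c\rho\le g\le\rho\,e^{C\sqrt{\log N}},\qquad \eta=o(g).\tag{6}
$$

Let $s=(1,-1,\dots,1,-1)\in\mathbb R^{2h}$. A tuple $(i_1,\dots,i_{2h})$, with one unit from each list, is *close* if
$$
r=\sum_{j=1}^{2h}s_jZ_{i_j}\in[-g,g]^d .
$$

Call the first spare $i_0$. If $2h\ge d+2$, put $S_0=\{1,\dots,d+1\}$. Otherwise $2h=d+1$ and $L=2h+1$, and we put $S_0=\{0,\dots,d\}$. In both cases,
$$
S_0\subseteq\{0,\dots,2h-1\},\qquad |S_0\cup\{1,\dots,2h\}|\le L.\tag{7}
$$

Fix cubes $Q_0,\dots,Q_{2h-1}$ inside $[-\frac1{4h},\frac1{4h}]^d$. Choose those indexed by $S_0$ to be small and to have affinely independent centers. There is then a constant $K$ such that every matrix with columns $(1,z_j)$, where $j\in S_0$ and $z_j\in Q_j$, has an inverse of $\infty\to1$ norm at most $K$.

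A group is *eligible* if exactly one tuple is close, that tuple has $Z_{i_j}\in Q_j$ for $1\le j<2h$, and both spares have contributions in $Q_0$. We call the tuple its *block*. These conditions imply $Z_{i_{2h}}\in[-1,1]^d$.

Given the contributions of one tuple, any other tuple is close with probability at most $\Lambda(2g)^d$. Thus no other tuple is close with conditional probability at least $1/2$. Change variables from $Z_{i_{2h}}$ to $r$, and sum over the $n_1^{2h}$ mutually exclusive choices of the unique tuple. On the eligibility event, $(Z_{i_1},r)$ therefore has density at least
$$
cn_1^{2h}\ge cg^{-d}\qquad\text{on }Q_1\times[-g,g]^d.\tag{8}
$$

On each block, let $v$ be the indicator of the positions with $s_j=-1$, and let $v'=v+s$ be its complement. Put $\theta=\delta/2$ and $\Delta=4Kg$. In every eligible group, use Lemma 8 with disjoint helpers to steer

- the block toward the nominal state $\bar q=v+\theta s$, and
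- the two spares toward $\Delta$ and $1-\Delta$.

Call the group *ready* if all $2h+2$ coordinates end within $\eta$ of their targets. Given the contributions of its lists and spares, an eligible group becomes ready with probability at least $c$. Hence (8) also holds on the readiness event, with a smaller constant.

The *reserve* consists of the blocks of the ready groups. For part (a) it also contains their spares, whereas for part (b) the spares are treated as ordinary units. In both cases its nominal total mass is an integer.

### C.2 Corrections offered by the reserve

Each ready block offers two binary patterns. Let $y^+$ be $v$ with coordinate $i_1$ switched on, and let $y^-$ be $v'$ with that coordinate switched off. Restricting $A$ to the block,
$$
A(y^+-\bar q)=(1,\;Z_{i_1}-\theta r),\qquad
A(y^--\bar q)=(-1,\;-Z_{i_1}+(1-\theta)r).\tag{9}
$$
Denote the second components by $U^+$ and $U^-$, leaving them undefined for groups that are not ready.

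Write $Q_1=z+[-2w,2w]^d$. Once $g\le w$, (8) shows that $U^\pm$ covers $\pm z+[-w,w]^d$ at a constant rate $\omega$. Different groups use disjoint contributions and coins, so their outcomes are independent.

Set $\zeta=\min\{\delta/4,\,1/(2d+2)\}$ and
$$
k=2\lceil\sqrt{\log N}\rceil,\qquad n=\lceil\omega^{-1}\eta^{-d/k}\rceil,\qquad R=\lceil32^{kd}\log^2N\rceil,
$$
$$
T=\lceil B\,\zeta^{-(2hk+d+1)}\log N\rceil,\qquad M=TknR=e^{O(\sqrt{\log N})}.
$$
Arrange the groups in advance into $T$ arrays, each with $k$ rows and $nR$ columns. Odd rows offer $y^+$ and even rows offer $y^-$. Selecting one ready block from each row makes the first components in (9) cancel.

Fix an $\eta$-net, in the maximum norm, of $[-(d+1)\Lambda,(d+1)\Lambda]^d$ with at most $C\eta^{-d}$ points. The row centers $\pm z$ sum to zero, and $kw/2\ge(d+1)\Lambda$ for large $N$. Apply Lemma 7 to $R$ disjoint sets of $n$ columns. A given array has no selection whose second components sum to within $\eta$ of a given net point with probability at most $e^{-\log^2N}$.

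By a union bound, with probability at least $1-\eta$, every array has such a selection for every net point. Because this holds for all targets at once, the targets below may depend on the entire history.

### C.3 Repeated attempts

For $t=1,\dots,T$, the policy performs the following steps, stopping at the first success.

1. **Fly the other units.** Apply circuits outside the reserve until the set $F$ of fractional coordinates there has size at most $d+1$.

2. **Choose their rounding.** Total mass is an integer, so $\sum_{i\in F}q_i$ is within $CM\eta<1/2$ of an integer $m'$. Let $y_F$ indicate the $m'$ largest coordinates in $F$. The smallest selected coordinate is at least $1/(2|F|)$, since otherwise the sum would be below $m'-1/2$. Symmetrically, the largest unselected coordinate is at most $1-1/(2|F|)$. Hence $|y_i-q_i|\le1-\zeta$ on $F$.

3. **Cancel the residual.** Choose a net point within $\eta$ of $-\sum_{i\in F}(y_i-q_i)Z_i$. Find a selection for it in array $t$, and remove those $k$ blocks from the reserve. Let $S$ be their union with $F$, and extend $y_F$ to $S$ by the offered patterns. By (9) and the accuracy of preparation,
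$$
\|A_S(y-q_S)\|_\infty\le CM\eta,\qquad |y_i-q_i|\le1-\zeta\quad(i\in S).
$$

4. **Fly toward the target.** Run the procedure of Lemma 9. The attempt succeeds if all its branches are forward.

Every move is a circuit, and the remaining reserve is untouched. Since $|S|\le2hk+d+1$, each attempt succeeds with conditional probability at least $\zeta^{2hk+d+1}$. All $T$ attempts fail with probability at most $\eta$.

The policy *falls back* if $\kappa>\eta^{-1/2}$, if a required selection is missing, or if every attempt fails. It then applies circuits to all remaining units and lands, which gives $\|e\|\le C$. By (5), fallback has probability at most $CN^{-4h-1}$.

Otherwise, Lemma 9 leaves the coordinates outside the reserve within $\ell_1$ distance
$$
C\kappa M\eta\le CM\eta^{1/2}\le N^{-4h-1}\tag{10}
$$
of a binary vector.

### C.4 Rounding the reserve and landing

We use one further estimate. Suppose a state $q$ is within $\ell_1$ distance $\varepsilon$ of a binary vector, and the policy finishes from $q$ with circuits and any landing kernel. The subsequent error $e'=\sum_i(I_i-q_i)Z_i$ is bounded by $C$, because only landing contributes to it. Since $\mathbb E|I_i-q_i|=2q_i(1-q_i)$,
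$$
\mathbb E\|e'\|\le C\varepsilon,\qquad \mathbb E\|e'\|^2\le C\varepsilon.\tag{11}
$$

**Part (a).** For each block still in the reserve, let $S=\{i_j:j\in S_0\}$ and move along
$$
u=s-A_S^{-1}(0,r),
$$
extending both terms by zero. This move is balanced, and by (7) its width is at most $L$. Also $\|u-s\|_1\le Kg$.

The block starts within $\eta$ of $v+\theta s$ in each coordinate. It therefore first meets the boundary at a forward step of length $1-\theta+O(g)$, or at a backward step of length $\theta+O(g)$. Over either step, a spare moves by at most $2Kg<\Delta-\eta$, so it cannot stop the move. The block ends within $Cg$ of $v'$ or $v$, and all reserved spares remain within $Cg$ of integers.

With (10), the whole state is now within $CMg$ of a binary vector. Finish with circuits and landing. All moves before landing were balanced, so (11) and (6) give
$$
\mathbb E_ZJ_1(\pi)\le CMg+CN^{-4h-1}\le\rho\,e^{C\sqrt{\log N}}.
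$$

**Part (b).** For each block still in the reserve, move along $s$ itself. This move has width $2h$, preserves mass, and has immediate variance at most $\|r\|^2\le dg^2$. It ends within $2\eta$ of $v$ or $v'$ in each coordinate.

With (10), the whole state is now within $CN^{-4h-1}$ of a binary vector. Finish with circuits and landing. Martingale orthogonality, (11) and (6) give
$$
\mathbb E_ZJ(\pi')\le dMg^2+CN^{-4h-1}\le\rho^2e^{C\sqrt{\log N}}.
$$

**Cost.** Finding the blocks examines $Mn_1^{2h}$ tuples. Each use of Lemma 8 examines at most $N^{k_0/2}$ selections. Each attempt examines at most $Rn^k\le R(2/\omega)^k\eta^{-d}$ selections. Circuits and $\kappa$ are found by enumerating sets of at most $d+2$ units, and there are at most $N$ moves. All these counts are polynomial in $N$ for fixed $d,L,\delta,\Lambda$. ∎
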